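\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Gain}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\good}{\mathrm{good}}
\newcommand{\bad}{\mathrm{bad}}

\title{In What Order Should a Learner Use Data of Unequal Quality?\\
Optimal Curricula via a Quality-Aware Minimax Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training sets mix sources of different quality, and Song, Chaudhuri and Sarwate (2015) asked in what order a stochastic optimizer should process them. Existing answers concern SGD with two quality levels, and they change with the learning rate. We answer the question for any number of levels and all randomized gradient-based algorithms, on smooth strongly convex objectives with condition number at least $4$. For every sequence of gradient variances, the minimax risk equals the reciprocal of an explicit scalar recursion, up to an absolute constant factor. No constant is lost in the exponent. It follows that the noisy-to-clean order is optimal up to a constant factor, even against algorithms that choose the order adaptively, and that the reverse order is the worst. If the best order divides the initial error by $G$, a random shuffle divides it by $\Omega(G^{1-1/e})$ in geometric mean, and every order divides it by $\Omega(G^{1/2})$. Both exponents are sharp. The law is attained by a momentum method whose batch size follows the data quality.
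\end{abstract}

\section{Introduction}

Expert labels and crowd labels, curated text and web text, or records released at different privacy levels all give gradients of different accuracy. The accurate sources are usually the small ones. A learner that reads each sample once must therefore decide: \textbf{in what order should data of unequal quality be used, and how much does the order matter?}

\citet{song} posed the ordering question for strongly convex learning, following a statistical study of variable quality by \citet{crammer}. They treated two data sets and SGD with step size $c/t$. On a quadratic example, clean-first minimizes the effect of the noise when $c$ is small, and noisy-first does so when $c$ is large. Their results leave open what happens with more sources, and whether the effect of order belongs to the problem or only to the optimizer. The second possibility is real: when one estimates a common mean, inverse-variance weighting makes the order irrelevant.

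Our starting point is an idea of \citet{zhu}. They treat the noise variance as a control that varies in time, and optimize it together with the batch size, for SGD on a power-law regression model with two quality levels. If noise is the bottleneck, cleaner data should be spent on smaller batches and its position is irrelevant. If the number of steps is the bottleneck, the batch cannot shrink further and clean data should come last. We show that this mechanism governs the minimax risk itself. Call the reciprocal of the error the \emph{precision}. A sample can add only as much precision as its variance allows, and can multiply the precision by only as much as an exact gradient would. Combining these limits gives a recursion that we prove tight for every noise sequence (Theorem~\ref{thm:law}).

We make three contributions. We determine the minimax risk for arbitrary time-varying variances up to an absolute constant (Section~\ref{sec:law}). We identify the best and worst orders, and the sharp exponents $1-1/e$ and $1/2$ that shuffling and the worst order retain (Section~\ref{sec:order}). Finally, we give an algorithm that attains the law, and a rule for buying data from sources with different prices (Section~\ref{sec:alg}).

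\section{Preliminaries}

\paragraph{Notation.} We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Norms are Euclidean, and $1/0=\infty$.

\subsection{Smooth strongly convex objectives}

\begin{assumption}[Objective]\label{ass:f}
The function $f:\R^d\to\R$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $\kappa:=L/\mu\ge4$. Its minimizer $x^\star$ satisfies $f(0)-f(x^\star)\le\Delta$.
\end{assumption}

The condition number enters through
\[
\delta:=\kappa^{-1/2},\qquad \Gamma:=(1-\delta)^{-2},\qquad
\gamma:=\Gamma-1,\qquad \theta:=1-1/\Gamma .
\]
Since $\delta\le\frac12$, we have $\Gamma\le4$, $\frac32\delta\le\theta\le\min\{2\delta,\frac34\}$ and $\gamma=\Gamma\theta\le6\delta$.

\subsection{Multi-level data-quality model}

A \emph{sample of noise level} $\sigma\in[0,\infty)$ can be used once. Given a point $x$, it returns $g(x,\omega)$, where $\omega$ is fresh randomness and
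\[
\E\, g(x,\omega)=\nabla f(x),\qquad
\E\|g(x,\omega)-\nabla f(x)\|^2\le\sigma^2\qquad\text{for all }x .
\]
A data set consists of $T\ge1$ samples. We write $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_T)$ for their levels in the order of use. The levels are arbitrary and may all differ.

\subsection{One-pass algorithms}

An algorithm knows $\mu$, $L$, $\Delta$ and the levels. In round $t$ it applies sample $t$ to any point of $\R^d$, chosen from the earlier answers and its own randomness. It then outputs any $\hat x\in\R^d$. The minimax risk and the \emph{gain} are
\[
\Risk(\boldsymbol\sigma):=\sup_d\ \inf_{\text{algorithm}}\ \sup_{f,\ \text{samples}}
\E\bigl[f(\hat x)-f(x^\star)\bigr],\qquad
\Gain(\boldsymbol\sigma):=\Delta/\Risk(\boldsymbol\sigma).
\]
We write $\Risk^{\rm ad}(\boldsymbol\sigma)$ for the minimax risk when the algorithm may also choose, in each round, which unused sample to apply.

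\section{Quality-Aware Minimax Law}\label{sec:law}

\subsection{The law}

Define the precision recursion
\begin{equation}\label{eq:rec}
U_0:=\frac1\Delta,\qquad U_t:=F_{\sigma_t}(U_{t-1}),\qquad
F_\sigma(U):=U+\Bigl(\underbrace{\frac1{\gamma U}}_{\text{signal limit}}
+\underbrace{\frac{\sigma^2}{\mu}}_{\text{noise limit}}\Bigr)^{-1}.
\end{equation}
Each $F_\sigma$ is increasing and concave, and
\begin{equation}\label{eq:two}
U< F_\sigma(U)\le\min\{\Gamma U,\ U+\mu/\sigma^2\}.
\end{equation}
Equivalently $U_t=(1+\gamma a_t)U_{t-1}$, where $a_t:=(1+\gamma U_{t-1}\sigma_t^2/\mu)^{-1}\in(0,1]$ is the \emph{efficiency} of sample $t$ relative to an exact gradient.

\begin{theorem}[Quality-aware minimax law]\label{thm:law}
Under Assumption~\ref{ass:f}, for every $T$ and every $\boldsymbol\sigma\in[0,\infty)^T$,
\[
\frac1{192\,U_T}\ \le\ \Risk(\boldsymbol\sigma)\ \le\ \frac{10^4}{U_T}.
\]
The same bounds hold for the loss $\frac\mu2\|\hat x-x^\star\|^2$.
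\end{theorem}

Appendix~\ref{app:upper} proves the upper bound for function values, and Appendix~\ref{app:lower} proves the lower bound for distances. Strong convexity gives the other two.

\begin{remark}[Relation to prior work]
For exact gradients the theorem gives $\Delta\Gamma^{-T}$. This rate is attained by \citet{tmm} and \citet{item}, and was shown optimal by \citet{drori}. For constant noise, \citet{ghadimi} and \citet{aybat} attain $O(\Delta e^{-cT/\sqrt\kappa}+\sigma^2/(\mu T))$, which is optimal up to a constant factor \emph{in $T$}. That is too coarse for our question, because Theorem~\ref{thm:main} shows that the whole effect of order lies within a factor $2$ in the exponent. Time-varying variances were studied by \citet{song}, \citet{zhang} and \citet{zhu}, each for particular methods. To our knowledge, Theorem~\ref{thm:law} is the first result for this class that matches upper and lower bounds for every noise sequence.
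\end{remark}

\subsection{The ordering problem}

For a permutation $\pi$, let $\boldsymbol\sigma^\pi$ be the reordered data set. Up to an absolute constant in the risk, choosing the order and the algorithm together reduces to
\begin{equation}\label{eq:problem}
\boxed{\ \max_{\pi}\ \ F_{\sigma_{\pi(T)}}\circ\cdots\circ F_{\sigma_{\pi(1)}}(1/\Delta).\ }
\end{equation}
We write $\boldsymbol\sigma^\downarrow$ for the noisy-to-clean order (nonincreasing levels) and $\boldsymbol\sigma^\uparrow$ for its reverse.

\section{Optimal Data Order}\label{sec:order}

The results of this section are proved in Appendix~\ref{app:order}.

\subsection{The best and the worst order}

\begin{theorem}[Optimal order]\label{thm:order}
The objective in \eqref{eq:problem} is maximized by $\boldsymbol\sigma^\downarrow$ and minimized by $\boldsymbol\sigma^\uparrow$. For every permutation $\pi$,
\[
\Risk^{\rm ad}(\boldsymbol\sigma)\asymp\Risk(\boldsymbol\sigma^\downarrow)
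\lesssim\Risk(\boldsymbol\sigma^\pi)\lesssim\Risk(\boldsymbol\sigma^\uparrow).
\]
The worst order has the closed form
\begin{equation}\label{eq:closed}
\Gain(\boldsymbol\sigma^\uparrow)\asymp
\min_{0\le k\le T}\Bigl\{\Gamma^k+\sum_{t>k}\frac{\mu\Delta}{(\sigma_t^\uparrow)^2}\Bigr\}.
\end{equation}
\end{theorem}

The best order depends only on the ranking of the sources. Formula~\eqref{eq:closed} also covers constant noise, where it gives the risk up to a constant factor at every horizon.

\subsection{Main theory}

We next measure what is lost by not sorting the data.

\begin{theorem}[The value of a curriculum]\label{thm:main}
Under Assumption~\ref{ass:f}, the following hold.

\smallskip\noindent\textbf{(I) Random shuffle.} For every data set, a uniformly random permutation $\pi$ satisfies
\[
\exp\bigl(\E_\pi\ln\Gain(\boldsymbol\sigma^\pi)\bigr)\gtrsim\Gain(\boldsymbol\sigma^\downarrow)^{1-1/e}.
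\]

\noindent\textbf{(II) Arbitrary order.} For every data set and every $\pi$,
\[
\Gain(\boldsymbol\sigma^\pi)\gtrsim\Gain(\boldsymbol\sigma^\downarrow)^{1/2}.
\]

\noindent\textbf{(III) Sharpness.} Fix $\kappa$ and let $\sigma_i^2=\mu\Delta\Gamma^{-i}/(\gamma T)$ for $i=1,\dots,T$. Up to additive terms $O(\log T)$,
\[
\log_\Gamma\Gain(\boldsymbol\sigma^\downarrow)=T,\qquad
\E_\pi\log_\Gamma\Gain(\boldsymbol\sigma^\pi)=(1-1/e)\,T,\qquad
\log_\Gamma\Gain(\boldsymbol\sigma^\uparrow)=T/2 .
\]
\end{theorem}

\begin{corollary}[Two quality levels]\label{cor:two}
Take $n$ samples of level $\sigma_\good$ and $n'$ of level $\sigma_\bad\ge\sigma_\good$, with $\gamma\sigma_\bad^2\ge\mu\Delta$. Put $P:=1+n'\mu\Delta/\sigma_\bad^2$ and $Q:=\mu\Delta/(\gamma\sigma_\good^2)$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\Gamma^{n/2}\ge Q$, every order has gain $\asymp P+n\mu\Delta/\sigma_\good^2$.
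\item If $\Gamma^nP\le Q$, the gain is $\asymp P\cdot\Gamma^n$ when the good data come last, and $\asymp P+\Gamma^n$ when they come first.
\end{enumerate}
\end{corollary}

\subsection{Interpreting the optimum}

\paragraph{Noise-limited regime: precisions add.}
When $\sigma_t^2\gg\mu/(\gamma U_{t-1})$, sample $t$ adds about $\mu/\sigma_t^2$ to the precision. Additions commute. In Corollary~\ref{cor:two}(i) this regime accounts for a constant share of the available precision, and the order affects only a constant.

\paragraph{Signal-limited regime: gains multiply.}
When $\sigma_t^2\ll\mu/(\gamma U_{t-1})$, sample $t$ multiplies the precision by about $\Gamma$. It amplifies the data that came before it, and does nothing for the data that come after. In Corollary~\ref{cor:two}(ii), suppose each set alone gives a gain of order $G$. Then good-last gives order $G^2$. Good-first gives order $G$, whatever the algorithm does.

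\paragraph{Common principle.}
Efficiency falls as the learner improves, and it falls first for the noisiest samples. They should be used while they are still efficient. The two regimes that \citet{zhu} found for SGD thus have counterparts that bind every algorithm.

\section{From Theory to Algorithm}\label{sec:alg}

\subsection{Quality-aware triple momentum}

Compute $U_t$ and $a_t$ from \eqref{eq:rec}. Call round $t$ \emph{heavy} if $a_t\ge\frac1{16}$ and \emph{light} otherwise. The \emph{mass} of the rounds $s+1,\dots,t$ is $m:=(1-U_s/U_t)/\theta$. It is the fraction of an exact step that the law asks these rounds to deliver.

\begin{enumerate}
\item \textbf{Batch.} Each heavy round is a \emph{full} batch by itself. Cut each maximal run of light rounds from left to right, closing a \emph{full} batch as soon as its mass is at least $\frac14$. Any remainder of the run is a \emph{partial} batch. Full batches have weight $w=1$. A partial batch of mass $m$ has weight $w=2m<\frac12$.
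\item \textbf{Update.} Start from $x=z=0$. For each batch, apply all its samples at
\[
y=\frac{(1-\delta)x+2\delta z}{1+\delta}.
\]
Let $\bar g$ be the average of the answers with weights proportional to $\sigma_t^{-2}$ (the single answer, for a heavy round). Set
\begin{equation}\label{eq:update}
(x,z)\leftarrow(1-w)(x,z)+w\bigl(y-\bar g/L,\ (1-\delta)z+\delta(y-\bar g/\mu)\bigr).
\end{equation}
A partial batch is skipped unless it lies between two full batches.
\item \textbf{Output} the final $x$.
\end{enumerate}

The method needs $\sigma_t$ only just before round $t$. With $w=1$ and no noise, \eqref{eq:update} is the triple momentum method of \citet{tmm}. Growing batches are also a familiar device \citep{friedlander}. The partial steps are what allow a few noisy samples between two clean ones to contribute. Discarding such samples could lose a constant in the exponent.

At a fixed quality level, a full batch has size of order $1+\gamma U_t\sigma_t^2/\mu$. It therefore falls when the quality improves, stays at one while the rounds are heavy, and then grows. This is the Drop-Stable-Rampup shape proposed by \citet{zhu}.

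\subsection{Pricing data}

Suppose that finitely many sources are available, and source $j$ sells samples of level $s_j$ at price $c_j>0$. Define
\[
\varphi(U):=\min_j c_j\Bigl(\frac1{\gamma U}+\frac{s_j^2}\mu\Bigr),\qquad
\mathcal C(\varepsilon):=\int_{1/\Delta}^{1/\varepsilon}\varphi(U)\,\mathrm dU .
\]

\begin{corollary}[Optimal budget]\label{cor:price}
Let $\varepsilon<\Delta/192$. Every fixed sequence of purchases with minimax risk at most $\varepsilon$ costs at least $\mathcal C(192\varepsilon)$. Buying in each round from a source that attains $\varphi(U_{t-1})$ reaches risk $\varepsilon$ at cost at most $4\,\mathcal C(\varepsilon/40000)$.
\end{corollary}

The proof is at the end of Appendix~\ref{app:order}.

\section{Conclusion}

One scalar recursion gives the minimax risk of smooth strongly convex optimization for every sequence of noise levels. It shows that order matters for all algorithms, that noisy-to-clean is the right order, and that sorting can square the gain but cannot do more.

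\section*{Limitations}

\paragraph{Model.} Quality means a known bound on the variance of an unbiased gradient, and the domain is unconstrained. \citet{song} also use variances in their ordering theorem, but state their rate bounds for second moments on a bounded domain. We do not treat that variant, biased sources, or nonconvex objectives. For $\kappa<4$ the upper bound applies with $L=4\mu$, but we do not claim it is tight.

\paragraph{Worst-case nature.} The lower bound uses high dimension and noise that depends on the query. Quadratic objectives or additive Gaussian noise may allow smaller risk. The order $\boldsymbol\sigma^\downarrow$ is exactly optimal for the recursion, and optimal for the risk only up to the constants of Theorem~\ref{thm:law}, which we have not optimized. We report no experiments.

\appendix

\section{Proof of Theorem~\ref{thm:law}: Upper Bound}\label{app:upper}

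Dividing $f$, $\Delta$ and all $\sigma_t$ by $\mu$ multiplies each $U_t$ by $\mu$. We therefore take $\mu=1$ in all appendices. Write
\[
q:=\delta^2=1/L,\qquad \rho:=1-\delta,\qquad \ell:=\kappa-1,
\]
so that $\rho^2=1-\theta$ and $q\ell=1-q$. The update \eqref{eq:update} commutes with translations. In this appendix we put the origin at $x^\star$ and call the starting point $y_0$.

\paragraph{Step 1: a convex potential.}
This step recasts the noiseless potential of \citet{item}. The function $h(x):=f(x)-f(x^\star)-\frac12\|x\|^2$ is convex and $\ell$-smooth, with minimum $h(0)=0$. For $y\in\R^d$ put
\[
s_y:=\nabla h(y),\qquad y^+:=y-q\nabla f(y)=(1-q)\Bigl(y-\frac{s_y}\ell\Bigr),\qquad
\psi(y):=(1-q)\Bigl(h(y)-\frac{\|s_y\|^2}{2\ell}\Bigr).
\]
Smooth convex functions satisfy $h(a)\ge h(b)+\ip{s_b}{a-b}+\|s_a-s_b\|^2/(2\ell)$ \citep[Theorem~2.1.5]{nesterov}. This rearranges to $\psi(a)\ge\psi(b)+\ip{s_b}{a^+-b^+}$. Hence the convex, possibly infinite function
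\[
H(x):=\sup_b\bigl\{\psi(b)+\ip{s_b}{x-b^+}\bigr\}
\]
satisfies $H(y^+)=\psi(y)$ for every $y$. In particular $H(0)=0$, and taking $b=0$ shows $H\ge0$. Convexity of $h$ and the descent inequality give
\begin{equation}\label{eq:hH}
h(y^+)\le(1-q)\,h(y-s_y/\ell)\le\psi(y)=H(y^+).
\end{equation}

For a state $S=(x,z)$ with query point $y$, define
\[
s(S):=s_y,\qquad \M(S):=(y^+,\ \rho z-\delta s_y),\qquad \Phi(S):=H(x)+\|z\|^2 .
\]
With $\xi:=\bar g-\nabla f(y)$, the update reads
\[
S\leftarrow(1-w)S+w\M(S)-w(q\xi,\delta\xi).
\]
Given the history before the batch, $\xi$ has mean zero and $\E\|\xi\|^2\le\nu:=(\sum_t\sigma_t^{-2})^{-1}$, the sum being over the batch. All states are square integrable because $\M$ is Lipschitz.

We claim that for every state $S=(x,z)$ and every point $x^\circ$,
\begin{equation}\label{eq:key}
\Phi(\M(S))\le\rho^2\bigl[H(x^\circ)+\|z\|^2+\ip{s(S)}{x-x^\circ}\bigr].
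\end{equation}
Let $s=s(S)$. By the definition of $H$, we have $\psi(y)\le H(x^\circ)+\ip{s}{y^+-x^\circ}$ and $\psi(y)\le\ip{s}{y^+}$. Average these with weights $\rho^2$ and $1-\rho^2$, and use $y^+=\rho^2x+2\delta\rho z-qs$:
\[
\psi(y)\le\rho^2H(x^\circ)+\rho^2\ip{s}{x-x^\circ}+2\delta\rho\ip{s}{z}-q\|s\|^2 .
\]
Adding $\|\rho z-\delta s\|^2$ to both sides proves \eqref{eq:key}.

\paragraph{Step 2: the cost of noise.}
Inequality~\eqref{eq:key} has no slack with which to absorb the correlation between past noise and the next gradient. We bound this correlation by comparison with a noiseless trajectory. Two partial batches are never adjacent, so the comparison lasts only two steps.

\begin{lemma}\label{lem:cycle}
Let $S=S^\circ-(q\xi,\delta\xi)$ be the state after a full batch with variance bound $\nu$, where $S^\circ$ is $\M$ of the preceding state. Let $S_1=(x_1,z_1)$ be the state after a further batch with weight $w\in[0,\frac12]$ and variance bound $\nu'$. Put
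\[
V:=\E\Phi(S^\circ)+40q\nu,\qquad V_1:=(1-w\theta)V+40qw^2\nu' .
\]
Then $\E\|z_1\|^2\le V_1$ and $\E\Phi(\M(S_1))\le\rho^2V_1$.
\end{lemma}

\begin{proof}
Give states the norm $|(x,z)|:=\|x\|+2\delta\|z\|$. The query point is a $1$-Lipschitz function of the state, so $s(\cdot)$ is $(1/q)$-Lipschitz. The gradient step $y\mapsto y^+$ is nonexpansive, so $\M$ is $4$-Lipschitz.

Let $\xi'$ be the noise of the second batch, and put $\bar S_1:=(1-w)S^\circ+w\M(S^\circ)$. Then
\[
|S-S^\circ|=3q\|\xi\|,\qquad |S_1-\bar S_1|\le12q\|\xi\|+3qw\|\xi'\| .
\]
Both $S^\circ$ and $\bar S_1$ are determined before the full batch, so $s(S^\circ)$ and $s(\bar S_1)$ are uncorrelated with $\xi$ and $\xi'$. Subtracting them gives
\begin{align}
|\E\ip{s(S)}{\xi}|&\le3\nu,\label{eq:c1}\\
|\E\ip{s(S_1)}{(1-w)\xi+w\xi'}|&\le\E\bigl[(12\|\xi\|+3w\|\xi'\|)(\|\xi\|+w\|\xi'\|)\bigr]
\le20(\nu+w^2\nu').\label{eq:c2}
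\end{align}

Write $S^\circ=(x^\circ,z^\circ)$, $S=(x,z)$ and $\M(S)=(x_+,z_+)$. We have $\E[H(x^\circ)+\|z\|^2]\le\E\Phi(S^\circ)+q\nu$. With \eqref{eq:key} and \eqref{eq:c1}, this gives $\E\Phi(\M(S))\le\rho^2(\E\Phi(S^\circ)+4q\nu)$.

Put $x_1^\circ:=(1-w)x^\circ+wx_+$. Since $z_1=(1-w)z+wz_+-w\delta\xi'$, convexity yields
\begin{align*}
\E[H(x_1^\circ)+\|z_1\|^2]
&\le(1-w)\E[H(x^\circ)+\|z\|^2]+w\E\Phi(\M(S))+qw^2\nu'\\
&\le(1-w\theta)\E\Phi(S^\circ)+4q\nu+qw^2\nu' .
\end{align*}
Finally, $x_1-x_1^\circ=-q((1-w)\xi+w\xi')$, so \eqref{eq:key} and \eqref{eq:c2} give
\[
\E\Phi(\M(S_1))\le\rho^2\bigl[(1-w\theta)\E\Phi(S^\circ)+24q\nu+21qw^2\nu'\bigr].
\]
Both claims follow because $H\ge0$ and $40(1-w\theta)\ge25$.
\end{proof}

\paragraph{Step 3: each batch keeps pace with the law.}

\begin{lemma}\label{lem:pace}
Suppose the recursion moves from $U$ to $U'$ over a batch with weight $w$ and variance bound $\nu$. Then $U'\le4U$, and for every $K\ge300$,
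\[
(1-w\theta)K/U+40qw^2\nu\le K/U' .
\]
\end{lemma}

\begin{proof}
The displayed bound implies $U'\le U/(1-\theta)\le4U$. Let $m$ be the mass of the batch and $c:=40q/(K\theta^2)\le\frac1{16}$. Since $U/U'=1-\theta m$, the displayed bound is equivalent to
\begin{equation}\label{eq:pace}
m+c\,w^2\,\theta\nu U\le w .
\end{equation}
For a heavy round of efficiency $a\ge\frac1{16}\ge c$, we have $w=1$ and
\[
1-m=\frac{1-a}{1+\gamma a}\ge\frac{1-a}\Gamma,\qquad \theta\nu U=\frac{1-a}{\Gamma a},
\]
which gives \eqref{eq:pace}.

For a batch of light rounds, \eqref{eq:two} gives $1/\nu\ge U'-U\ge\theta mU$. The left side of \eqref{eq:pace} is then at most $m+cw^2/m$. If the batch is partial, this equals $m+4cm\le2m=w$. If it is full, then $\frac14\le m\le\frac12$, because a light round raises the mass by at most $\gamma a_t/\theta\le\frac14$. In that case $m+c/m\le1=w$.
\end{proof}

\paragraph{Step 4: induction over batches.}
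A partial batch is followed by a heavy round or by the end of the data. If there is no full batch, there is only one batch. Then $U_T\le4U_0$, and the output $y_0$ has error at most $4/U_T$.

Otherwise set $K:=350$. We show that after each full batch, ending in round $t$,
\begin{equation}\label{eq:inv}
V=\E\Phi(S^\circ)+40q\nu\le K/U_t .
\end{equation}
At most one batch precedes the first full batch, and it is skipped. So for the first full batch, $U_t\le16/\Delta$ and $S^\circ=\M(y_0,y_0)$. Using $\ip{s_{y_0}}{y_0}\ge0$ and $q\|s_{y_0}\|^2\le2h(y_0)$,
\[
\Phi(S^\circ)\le h(y_0)+\|y_0\|^2+2h(y_0)\le3\Delta\le48/U_t .
\]
Lemma~\ref{lem:pace} gives $40q\nu\le300/U_t$, so \eqref{eq:inv} holds.

Between consecutive full batches lies at most one partial batch; take $w=0$ if there is none. By Lemma~\ref{lem:pace}, $V_1\le K/U$, where $U$ is the precision at the start of the second full batch. If that batch has variance bound $\nu''$, Lemma~\ref{lem:cycle} bounds the new value of $V$ by $(1-\theta)V_1+40q\nu''$. A second use of Lemma~\ref{lem:pace} gives \eqref{eq:inv}.

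It also follows that $\E\|z\|^2\le K/U_t$ after every executed batch. For a full batch use $\E\|z\|^2\le V$, and for a partial one use Lemma~\ref{lem:cycle}.

\paragraph{Step 5: function values.}
Put $u:=(x-\delta z)/\rho$. The gradient cancels from its update, which is
\[
u\leftarrow(1-w\theta)u+w\theta z,
\]
with $z$ the value before the batch. We claim that $(\E\|u\|^2)^{1/2}\le3\sqrt{K/U_t}$ after every executed batch. After the first, $u=y_0$ and $\|y_0\|^2\le2\Delta\le32/U_t$. For a later batch from $U$ to $U'$, the triangle inequality in $L^2$ gives the bound
\[
(3-2w\theta)\sqrt{K/U}\le3\sqrt{(1-w\theta)K/U}\le3\sqrt{K/U'} .
\]
The first inequality uses $w\theta\le\frac34$ and the second uses Lemma~\ref{lem:pace}. Since $x=\rho u+\delta z$, we obtain $\E\|x\|^2\le9K/U_t$.

Let the last full batch end in round $t$, so that $U_T\le4U_t$. The output is $x=x^\circ-q\xi$, where $x^\circ$ has the form $y^+$. Smoothness and \eqref{eq:hH} give $\E h(x)\le\E H(x^\circ)+\ell q^2\nu/2\le V$. Hence
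\[
\E f(x)-f(x^\star)=\E h(x)+\tfrac12\E\|x\|^2\le\frac{5.5K}{U_t}\le\frac{7700}{U_T}.\qquad\square
\]

\section{Proof of Theorem~\ref{thm:law}: Lower Bound}\label{app:lower}

We use a smoothed maximum of affine functions with the exact noiseless rate, in the manner of \citet{drori}. Revealing the next direction only with small probability is the device of \citet{arjevani}, applied to convex problems by \citet{wbss}. Random rotations \citep{ws} and a norm term that neutralizes distant queries \citep[cf.][]{garg} are also known tools. What we need in addition is a bound on the hidden part of the gradient that shrinks with the remaining error, uniformly over queries.

\paragraph{Step 1: the hard function.}
Let $v_0,\dots,v_T$ be a uniformly random orthonormal family in $\R^d$, with $d$ chosen later. For $0\le j\le T$ set
\[
r_j^2:=\frac\Delta2\,\Gamma^{-j},\qquad \eta:=\frac{r_T^2}{2T},\qquad
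b_j:=\frac{r_j^2-r_T^2}{1+\delta}+(T-j)\eta\ \le\ \frac{r_j^2}{1+\delta}.
\]
For $j<T$ let $\alpha_j:=\sqrt\theta\,r_j$ and $G_j:=\alpha_j/\delta$, and let $\alpha_T:=G_T:=r_T$. Then $\sum_{i\ge j}\alpha_i^2=r_j^2$. Define
\[
x^\star:=\sum_{i=0}^T\alpha_iv_i,\qquad p^\star:=\frac\kappa\ell\,x^\star,\qquad
s_j:=-\sum_{i<j}\alpha_iv_i-G_jv_j,\qquad \Lambda:=\max_j\|s_j\| .
\]
Note that $s_T=-x^\star$, and that $\Lambda$ and $\|p^\star\|$ do not depend on the $v_i$. Put
\[
A_j(p):=\ip{s_j}{p}+b_j,\qquad W(p):=\Lambda\bigl(2\|p\|-3\|p^\star\|\bigr),\qquad
H_j:=\max\{W,A_0,\dots,A_j\}.
\]
Let $h_j(x):=\min_p\{H_j(p)+\frac\ell2\|p-x\|^2\}$ be the Moreau envelope. It is convex and $\ell$-smooth. Its gradient is $\ell(x-p)$, where the \emph{proximal point} $p$ is the unique point with $\ell(x-p)\in\partial H_j(p)$. The objective
\[
f(x):=h_T(x)+\tfrac12\|x\|^2
\]
is $1$-strongly convex and $\kappa$-smooth.

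We check that $x^\star$ minimizes $f$. For $j<T$ we have $G_j\alpha_j=(2-\delta)r_j^2$, so
\[
A_T(p^\star)-A_j(p^\star)=\frac\kappa\ell\,(G_j\alpha_j-r_j^2)-b_j=\frac{r_j^2}{1+\delta}-b_j\ge0 .
\]
Also $W(p^\star)=-\Lambda\|p^\star\|\le A_T(p^\star)$. Thus $\ell(x^\star-p^\star)=-x^\star=s_T\in\partial H_T(p^\star)$, which gives $\nabla f(x^\star)=0$. Moreover
\[
f(x^\star)\ge A_T(p^\star)+\tfrac12r_0^2=\bigl(\tfrac12-\tfrac\kappa\ell\bigr)r_0^2\ge-r_0^2,
\qquad f(0)\le H_T(0)=b_0\le r_0^2 .
\]
So Assumption~\ref{ass:f} holds.

Let $D:=3\|p^\star\|+b_0/\Lambda+2\Lambda/\ell$. Since $H_T$ is $2\Lambda$-Lipschitz, a proximal point lies within $2\Lambda/\ell$ of $x$. If $\|x\|>D$, only $W$ is active at that point, and
\begin{equation}\label{eq:far}
\nabla f(x)=x+2\Lambda x/\|x\| .
\end{equation}

\paragraph{Step 2: the chain property.}
Let $H_j^\flat$ be $H_j$ with the term $-G_jv_j$ deleted from the slope of $A_j$, and let $h_j^\flat$ be its envelope. Thus $h_j$ depends only on $v_0,\dots,v_j$, and $h_j^\flat$ only on $v_0,\dots,v_{j-1}$. Put
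\[
\tau:=\min\Bigl\{\frac{\eta}{\sum_iG_i},\ \frac{\min_iG_i}{2\ell}\Bigr\}.
\]

\begin{lemma}\label{lem:chain}
Let $j<T$, and suppose $|\ip{v_i}{x}|\le\tau$ for all $i\ge j$. Then
\[
\nabla h_T(x)=\nabla h_j(x),\qquad \|\nabla h_j(x)-\nabla h_j^\flat(x)\|^2\le2G_j^2 .
\]
\end{lemma}

\begin{proof}
Let $p$ be the proximal point for $H_j$, and write $p_i:=\ip{v_i}{p}$. The piece $W$ is inactive at $0$, and elsewhere its gradient is a positive multiple of its argument. The optimality condition therefore reads
\[
(\ell+c)\,p=\ell x-\sum_{i\le j}\lambda_is_i\qquad\text{for some }c\ge0,\ \lambda_i\in[0,1].
\]
Hence $|p_j|\le\tau+G_j/\ell$, and $|p_i|\le\tau$ for $i>j$. For $i>j$ we get
\begin{align*}
A_i(p)-A_j(p)&=(G_j-\alpha_j)p_j-\sum_{j<k<i}\alpha_kp_k-G_ip_i-(b_j-b_i)\\
&\le\frac{(G_j-\alpha_j)G_j}\ell+\tau\sum_kG_k-\frac{\alpha_j^2}{1+\delta}-\eta\ \le\ 0,
\end{align*}
because $(G_j-\alpha_j)G_j/\ell=\alpha_j^2/(1+\delta)$. So $H_T(p)=H_j(p)$. Since $H_T\ge H_j$ everywhere, $p$ is also the proximal point for $H_T$. This proves the first claim.

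Let $p^\flat$ be the proximal point for $H_j^\flat$. Its optimality condition gives $|\ip{v_j}{p^\flat}|\le\tau$. We have $|H_j-H_j^\flat|\le G_j|\ip{v_j}{\cdot}|$, and both proximal objectives are $\ell$-strongly convex. Therefore
\[
\ell\|p-p^\flat\|^2\le(H_j-H_j^\flat)(p^\flat)-(H_j-H_j^\flat)(p)\le G_j(2\tau+G_j/\ell)\le2G_j^2/\ell .
\]
Multiplying by $\ell$ proves the second claim.
\end{proof}

\paragraph{Step 3: the samples.}
Let $\beta_j(\sigma):=2G_j^2/(2G_j^2+\sigma^2)$, and let $\omega$ be uniform on $[0,1]$. For a query $x$, let $j\in\{0,\dots,T+1\}$ be the least index such that $|\ip{v_i}{x}|\le\tau$ for all $i\ge j$. If $\|x\|>D$ or $j\ge T$, a sample of level $\sigma$ returns $\nabla f(x)$. Otherwise it returns
\begin{equation}\label{eq:oracle}
x+\nabla h_j^\flat(x)+\frac{\1\{\omega\le\beta_j(\sigma)\}}{\beta_j(\sigma)}
\bigl(\nabla h_j(x)-\nabla h_j^\flat(x)\bigr).
\end{equation}
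By Lemma~\ref{lem:chain}, this is unbiased and has variance at most $2G_j^2(1/\beta_j(\sigma)-1)=\sigma^2$.

\paragraph{Step 4: an idealized run.}
Fix an algorithm, which may choose the order adaptively. Let $\sigma_t$ be the level it uses in round $t$, and $\omega_t$ the fresh uniform variable of that round. The \emph{idealized run} keeps a counter
\[
J_0:=0,\qquad J_t:=J_{t-1}+\1\{\omega_t\le\beta_{J_{t-1}}(\sigma_t)\}.
\]
It answers a query $x_t$ by \eqref{eq:far} if $\|x_t\|>D$. Otherwise it answers by \eqref{eq:oracle}, with $j\le J_{t-1}$ the least index such that $|\ip{v_i}{x_t}|\le\tau$ for $j\le i<J_{t-1}$. Note that $J_{t-1}<T$.

The first $t$ idealized answers involve only the $v_i$ with $i<J_t$. Fix the algorithm's randomness and all the $\omega_t$. One can then simulate the run from $v_0,\dots,v_{j-1}$ until the counter exceeds $j$. So the event $\{J_t=j\}$, and on it the next query or the output, are functions of $v_0,\dots,v_{j-1}$. Given these vectors, $v_j,\dots,v_T$ form a uniformly random orthonormal family in their orthogonal complement.

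Let $\mathcal B$ be the event that some idealized query has $\|x_t\|\le D$ and $|\ip{v_i}{x_t}|>\tau$ for some $i\ge J_{t-1}$. By Chebyshev's inequality and a union bound,
\[
\Pr(\mathcal B)\le\frac{T(T+1)D^2}{\tau^2(d-T)} .
\]
Neither $D$ nor $\tau$ depends on $d$. Choose $d$ so that $\Pr(\mathcal B)\le r_T^2/(4r_0^2)$. Outside $\mathcal B$, the real and idealized runs coincide, by induction on $t$.

Consider the idealized output on the event $\{J_T=j\}$. Given $v_0,\dots,v_{j-1}$, the vector $\sum_{i\ge j}\alpha_iv_i$ has norm $r_j$ and a symmetric law. So this output is at distance at least $r_j$ from $x^\star$ with conditional probability at least $\frac12$. Averaging over all the randomness, the real output satisfies
\begin{equation}\label{eq:dist}
\E\|\hat x-x^\star\|^2\ge\tfrac12\E r_{J_T}^2-r_0^2\Pr(\mathcal B)\ge\tfrac14\E r_{J_T}^2 .
\end{equation}

\paragraph{Step 5: the counter obeys the law.}
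Put $Y_t:=1/(24r_{J_t}^2)$, so that $Y_0\le U_0$. For $j<T$ we have $2G_j^2\le4r_j^2/\delta\le24r_j^2/\gamma$. Hence $\beta_{J_{t-1}}(\sigma)\le1/(1+\gamma Y_{t-1}\sigma^2)$. Conditionally on everything before $\omega_t$ is drawn,
\begin{equation}\label{eq:drift}
\E[Y_t\mid\text{past}]=Y_{t-1}\bigl(1+\gamma\beta_{J_{t-1}}(\sigma_t)\bigr)\le F_{\sigma_t}(Y_{t-1}).
\end{equation}
For a fixed order, Jensen's inequality and the monotonicity of $F_{\sigma_t}$ give $\E Y_t\le U_t$ by induction. With \eqref{eq:dist} and Jensen's inequality again,
\begin{equation}\label{eq:final}
\tfrac12\E\|\hat x-x^\star\|^2\ge\frac1{192}\,\E\frac1{Y_T}\ge\frac1{192\,\E Y_T}\ge\frac1{192\,U_T}.
\end{equation}
This is an average over $v_0,\dots,v_T$, so it bounds the worst case from below. \hfill$\square$

\section{Proofs for Sections~\ref{sec:order} and~\ref{sec:alg}}\label{app:order}

By Theorem~\ref{thm:law}, $\Gain\asymp\Delta U_T$ for every order. We may therefore argue about the recursion.

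\subsection{Proof of Theorem~\ref{thm:order}}

\paragraph{Step 1: exchanging neighbours.}
Fix $U>0$ and two levels $\sigma,\sigma'$. Put $a:=1/(1+\gamma U\sigma^2)$ and $a':=1/(1+\gamma U\sigma'^2)$. Substitution in \eqref{eq:rec} gives
\[
\frac{F_{\sigma'}(F_\sigma(U))}U=1+\gamma(a+a')+\gamma^2aa'\cdot\frac{a'}{1+\gamma a-\gamma aa'} .
\]
Only the last fraction is asymmetric. If $\sigma\ge\sigma'$, then $a\le a'$. Swapping the levels then cannot increase the numerator or decrease the denominator. So $F_{\sigma'}\circ F_\sigma\ge F_\sigma\circ F_{\sigma'}$. All the maps are increasing, so adjacent exchanges show that the noisy-to-clean composition is largest and its reverse is smallest, from every starting value. This proves the comparisons between fixed orders.

\paragraph{Step 2: adaptive orders.}
For a multiset $\mathcal S$ of levels, let $\Psi_{\mathcal S}$ be the composition of its maps in noisy-to-clean order. It is increasing and concave. By Step~1, $\Psi_{\mathcal S\setminus\{\sigma\}}\circ F_\sigma\le\Psi_{\mathcal S}$ for every $\sigma\in\mathcal S$.

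Let $\mathcal S_t$ be the multiset still unused after round $t$ of the idealized run in Appendix~\ref{app:lower}. It is determined before $\omega_t$ is drawn. By \eqref{eq:drift} and Jensen's inequality,
\[
\E[\Psi_{\mathcal S_t}(Y_t)\mid\text{past}]\le\Psi_{\mathcal S_t}(F_{\sigma_t}(Y_{t-1}))\le\Psi_{\mathcal S_{t-1}}(Y_{t-1}).
\]
Hence $\E Y_T\le\Psi_{\mathcal S_0}(U_0)=U_T(\boldsymbol\sigma^\downarrow)$. As in \eqref{eq:final}, $\Risk^{\rm ad}(\boldsymbol\sigma)\ge1/(192U_T(\boldsymbol\sigma^\downarrow))$. The bound $\Risk^{\rm ad}(\boldsymbol\sigma)\le\Risk(\boldsymbol\sigma^\downarrow)$ is immediate.

\paragraph{Step 3: the closed form.}
Let the levels be nondecreasing, and let $U_0>0$ be arbitrary. By \eqref{eq:two}, $U_T\le\Gamma^kU_0+\sum_{t>k}\sigma_t^{-2}$ for every $k$.

For the converse, $\zeta_t:=\gamma U_{t-1}\sigma_t^2$ is nondecreasing. Let $k$ be the number of rounds with $\zeta_t\le1$. These rounds have $a_t\ge\frac12$, so $\zeta_t\le(1+\gamma/2)^{t-k}$ for $t\le k$. Using $1-a_t\le\zeta_t$,
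\begin{equation}\label{eq:signal}
\ln\frac{\Gamma^kU_0}{U_k}=\sum_{t\le k}\ln\frac{1+\gamma}{1+\gamma a_t}
\le\frac{\gamma}{1+\gamma/2}\sum_{t\le k}\zeta_t\le2 .
\end{equation}
A round with $\zeta_t\ge1$ adds at least $\sigma_t^{-2}/2$ to the precision. So $U_T\ge e^{-2}\bigl(\Gamma^kU_0+\sum_{t>k}\sigma_t^{-2}\bigr)$, which proves \eqref{eq:closed}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (I).}
The argument adapts the analysis by \citet{birnbaum} of the ranking algorithm of \citet{kvv}. In the variable $\lambda=\log_\Gamma(\Delta U)$, sample $i$ acts as $\lambda\mapsto\lambda+g_i(\lambda)$, where
\[
g_i(\lambda):=\log_\Gamma\Bigl(1+\frac{\gamma}{1+\gamma\Gamma^\lambda\sigma_i^2/\Delta}\Bigr)\in(0,1].
\]
The function $g_i$ is nonincreasing, and $\lambda+g_i(\lambda)$ is increasing. The latter is therefore $1$-Lipschitz.

The \emph{value} of a list of samples is the result of applying them in turn to $\lambda=0$. Deleting one sample cannot raise the value, and lowers it by at most $1$. Let $X\le T$ be the value of $\boldsymbol\sigma^\downarrow$. Running this list from $\lambda\ge0$ instead of $0$ shows that
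\begin{equation}\label{eq:cover}
X\le\lambda+\sum_ig_i(\lambda)\qquad\text{for all }\lambda\ge0 .
\end{equation}

Let $\lambda_t$ be the value of the first $t$ entries of $\pi$. Let $i$ be a uniform index independent of $\pi$. For $t<T$, let $\lambda_t^{-i}$ be the value of the first $t$ entries that remain after $i$ is deleted from $\pi$. These $t$ entries followed by $i$ have the law of the first $t+1$ entries of $\pi$. They form a sublist of the first $t+1$ entries of $\pi$, and they include each of the first $t$ entries other than $i$. Therefore
\begin{equation}\label{eq:rank}
\E\lambda_{t+1}-\E\lambda_t=\E g_i(\lambda_t^{-i}),\qquad
\lambda_t-1\le\lambda_t^{-i}\le\lambda_{t+1}.
\end{equation}
By \eqref{eq:cover} and independence, the increment is at least $\E g_i(\lambda_{t+1})\ge(X-\E\lambda_{t+1})/T$. Iterating,
\[
X-\E\lambda_T\le X\Bigl(1+\frac1T\Bigr)^{-T}\le\frac Xe\Bigl(1+\frac1T\Bigr)\le\frac Xe+1 .
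\]
Since $\Gamma\le4$, this proves (I).

\paragraph{Part (II).}
Let $k$ attain the minimum in \eqref{eq:closed}, and put $B:=\sum_{t>k}(\sigma_t^\uparrow)^{-2}$. In any order, apply the first bound of \eqref{eq:two} to the $k$ cleanest samples and the second bound to the others. This gives
\[
\Delta U_T\le\Gamma^k(1+\Delta B)\le(\Gamma^k+\Delta B)^2\lesssim\Gain(\boldsymbol\sigma^\uparrow)^2 .
\]
Take the order $\boldsymbol\sigma^\downarrow$, and use $\Gain(\boldsymbol\sigma^\uparrow)\lesssim\Gain(\boldsymbol\sigma^\pi)$.

\paragraph{Part (III).}
Here sample $i$ has efficiency $a=1/(1+\Gamma^{\lambda-i}/T)$ at $\lambda$. In the order $\boldsymbol\sigma^\downarrow$ it is used at some $\lambda\le i-1$, so $a\ge1-1/T$. By concavity, $\log_\Gamma(1+\gamma a)\ge a$. Hence $T-1\le X\le T$. Parts (I) and (II) now give the lower bounds for the other two orders.

For the worst order, take $k=\lceil T/2\rceil$ in \eqref{eq:closed}. The gain is $\lesssim\Gamma^k+\gamma T\sum_{i\le T/2}\Gamma^i\lesssim T\,\Gamma^{T/2}$.

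For the shuffle, put $b:=\log_\Gamma(\gamma T^2/\ln\Gamma)=O(\log T)$. We have $g_i(\lambda)\le\gamma T\Gamma^{i-\lambda}/\ln\Gamma$, which is at most $1/T$ when $i\le\lambda-b$. So $\sum_ig_i(\lambda)\le T-\lambda+b+2$ for $\lambda\le T$. By \eqref{eq:rank},
\[
\E\lambda_{t+1}-\E\lambda_t\le\E g_i(\lambda_t-1)\le(T+b+3-\E\lambda_t)/T .
\]
Iterating gives $\E\lambda_T\le(T+b+3)\bigl(1-(1-1/T)^T\bigr)=(1-1/e)T+O(\log T)$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:two}}

Every bad sample has $\zeta_t\ge1$. In any order, the bad samples together therefore add between $(P-1)/2$ and $P-1$ to $\Delta U$.

For (i), note that $\Delta/\sigma_\good^2=\gamma Q$. The upper bound on the gain follows from \eqref{eq:two}. For the lower bound it suffices to treat the worst order, in which the good samples come first. By \eqref{eq:closed}, they bring $\Delta U$ to the order of $\min_k\{\Gamma^k+(n-k)\gamma Q\}$. If $k\le3n/4$, this expression is at least $n\gamma Q/4$. If $k>3n/4$, it is at least
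\[
\Gamma^k\ge Q\,\Gamma^{n/4}\ge Qn(\ln\Gamma)/4\ge n\gamma Q/16 .
\]
Since also $\Delta U\ge1$, adding the bad samples proves (i).

For (ii), the good block starts from $\Delta U\le P$ in either order. Its rounds have $\zeta_t=\Delta U_{t-1}/Q\le1$. By \eqref{eq:signal}, the block multiplies $U$ by a factor between $e^{-2}\Gamma^n$ and $\Gamma^n$. Both formulas follow. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:price}}

If round $t$ buys from source $j$, then \eqref{eq:rec} gives
\[
c_j=c_j\Bigl(\frac1{\gamma U_{t-1}}+s_j^2\Bigr)(U_t-U_{t-1})\ge\varphi(U_{t-1})(U_t-U_{t-1}),
\]
with equality for the greedy choice. For $U\in[U_{t-1},U_t]$ we have $\varphi(U)\le\varphi(U_{t-1})\le4\varphi(U)$. So every plan costs at least $\mathcal C(1/U_T)$, and the greedy plan costs at most $4\,\mathcal C(1/U_T)$.

By Theorem~\ref{thm:law}, risk at most $\varepsilon$ requires $U_T\ge1/(192\varepsilon)$. The greedy plan may stop at the first $T$ with $U_T\ge10^4/\varepsilon$, and then $U_T\le40000/\varepsilon$. \hfill$\square$

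\end{document}
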